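\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,geometry}

\newcommand\n{\llbracket n\rrbracket}
\newcommand\Sn{\mathfrak{S}_n}
\newcommand\G{\mathcal{G}_n}
\newcommand\W{\mathcal{W}_n}
\newcommand\Len{\mathcal{L}}
\newcommand\E{\mathbb{E}}
\newcommand\PP{\mathbb{P}}
\newcommand\I{\mathbb{I}}
\newcommand\Gap{\operatorname{Gap}}
\newcommand\Risk{\operatorname{Risk}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{The Statistical Analysis of Self-Selected Incomplete Rankings:\\
Identifiability and Sharp Rates under Unknown Censoring}
\author{Claude}
\date{Autonomous unpublished manuscript}
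\maketitle

\begin{abstract}
Model-free methods for incomplete rankings assume that the items a user ranks are drawn independently of her preferences. This fails when users choose the items themselves. We consider instead a population in which every user samples items with her own unknown weights. The weights have bounded ratio and may depend on her ranking in any way. Only the number of ranked items is independent of the user, and the ranking model is arbitrary.

We prove that the selection bias can be removed without learning the weights. Rankings of at most $K$ items determine each marginal of fixed order up to an error $\kappa^{K+o(K)}$, whatever the size of the catalog, and we compute the optimal constant $\kappa<1$. We characterize the sets of ranking lengths that identify the marginals asymptotically. We also find the exact exponents of the minimax risk, both for rankings of bounded length and for rankings of a fraction of the catalog. They are attained by weighting each observation according to its length alone. The proofs rest on one structural fact: as functions of the length, the possible biases are essentially the bounded holomorphic functions on a certain ellipse.
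\end{abstract}

\section{Introduction}

Customers, voters and survey respondents rarely order a whole catalog. They produce \textit{incomplete rankings} $a_1\succ\dots\succ a_k$, on subsets that change from one person to the next. The statistician would like to recover the preferences of the population, described by a distribution $p$ over the full rankings of the $n$ items, or at least its marginals on small subsets.

Sibony, Cl\'emen\c{c}on and Jakubowicz \cite{SCJ} developed a multiresolution analysis (MRA) that does this with no structural assumption on $p$. It determines the identifiable parameters and provides unbiased estimators for them. It needs one assumption on the observations: the ranked subset is independent of the user's ranking. The authors point out that this is unrealistic when users pick the items, and argue that exploiting a dependence would lead outside the analysis of incomplete rankings \cite[Section 2.3]{SCJ}. Yet people mostly report on what they like, and the resulting distortion is large in recommendation data \cite{MZRS}.

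This raises the question of whether anything can be learned when both $p$ and the taste-dependent selection are unknown. We show that it can. A user who ranked the whole catalog would have no selection bias. No such user is observed, but the bias turns out to be so rigid a function of the number of ranked items that it can be extrapolated from short rankings.

\subsection{Our contributions}

Let $\Lambda>1$ bound the ratio between two selection weights of the same user.
\begin{enumerate}
\item We describe how the bias can depend on the length $k$. As a function of $k/n$ it is holomorphic, uniformly in $n$, inside the ellipse
\[
|z|+|z-1|<\frac{\Lambda+1}{\Lambda-1}.
\]
Conversely, every real holomorphic function on a larger ellipse occurs in the limit, up to a constant factor, as the difference between two populations.
\item We determine what is identifiable. For a given set of observed lengths, the remaining ambiguity on a marginal is governed by a Blaschke product of this ellipse. It vanishes asymptotically if and only if the lengths become numerous or approach $n$.
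\item We determine the cost of estimation. With rankings of bounded length, accuracy $\epsilon$ takes $n^{(2+o(1))\log\epsilon/\log\kappa}$ observations. With rankings of up to $\beta n$ items, the minimax risk from $N$ observations is $N^{-h/2+o(1)}$, where $h$ is a harmonic measure that does not depend on $n$.
\end{enumerate}
The optimal estimators use relative ranks only, and so remain within the MRA framework.

\subsection{Related work}

Censoring that depends on the latent ranking is allowed in the setting of Sun, Lebanon and Kidwell \cite{SLK}. The closest work to ours is that of Ahmadi Fahandar, H\"ullermeier and Couso \cite{FHC}. They introduce rank-dependent coarsening and study when aggregation methods still recover the central ranking of a Plackett-Luce model. Nakamura, Yano and Komaki \cite{NYK} fit non-ignorable mechanisms for top-$k$ rankings by regularization. For ratings, the propensities can be estimated when their matrix has low nuclear norm \cite{MC}. We know of no earlier identification theorem, or sharp rate, for an arbitrary ranking model under unknown user-specific selection.

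Several ideas are borrowed. Removing a selection bias by moving towards the point where everyone is selected is known in econometrics as identification at infinity \cite{Heckman}. Extrapolation in the sample size goes back to Good and Toulmin \cite{GT}. The duality between linear estimators and two-point lower bounds is that of Donoho and Liu \cite{DL}, and was combined with complex analysis in population recovery \cite{PSW}. Deriving polynomial approximations from a zero-free region is Barvinok's method \cite{Barvinok}. Our new ingredient is the description of inclusion probabilities as functions of the sample size, in both directions (Theorem \ref{th:regularity} and Proposition \ref{prop:converse}).

\subsection{Outline of the paper}

\begin{itemize}
\item Section \ref{sec:setting} defines the observation process.
\item Section \ref{sec:results} states the results.
\item Section \ref{sec:regularity} proves the regularity in the length, and Section \ref{sec:upper} derives the estimators from it.
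\item Section \ref{sec:lower} proves the lower bounds, through a connection with Plackett's distribution.
\item Section \ref{sec:discussion} discusses other selection processes and the limits of the results.
\end{itemize}

\section{Setting for the analysis of self-selected rankings}
\label{sec:setting}

We keep the notation of \cite{SCJ}. The catalog is $\n=\{1,\dots,n\}$, the set of rankings of $A\subset\n$ is $\Gamma(A)$, and $\Sn=\Gamma(\n)$. The ranking induced by $\sigma$ on $A$ is $\sigma_{|A}$, and $\pi\subset\sigma$ means that $\sigma$ induces $\pi$. If $\Sigma$ has law $p$, the marginal $P_B$ is the law of $\Sigma_{|B}$.

We fix $\Lambda>1$ and a subset $B$ of size $r\ge2$, with $n>r$. The goal is to recover $P_B$. Constants $c,C>0$ may depend on $r$, $\Lambda$ and on the parameters called $t$, $\beta$ and $\varepsilon$ below. Any other dependence is indicated.

\subsection{Probabilistic setting}

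Let $\W=\{w\in(0,\infty)^n : \max_a w_a\le\Lambda\min_a w_a\}$. A user with weights $w$ who ranks $k$ items selects the subset $A$, $|A|=k$, with probability
\begin{equation}
\label{eq:selection}
\nu_{w,k}(A)=\frac{\prod_{a\in A}w_a}{e_k(w)},
\end{equation}
where $e_k$ is the $k$th elementary symmetric polynomial. This is weighted sampling without replacement in its rejective form \cite{Hajek}: $k$ independent draws proportional to $w$, conditioned to be distinct.

\begin{definition}[Population]
A population is the law of a pair $(\Sigma,W)$ in $\Sn\times\W$. An observation of length $k$ is obtained by drawing $(\Sigma,W)$, then $\mathbf A\sim\nu_{W,k}$, and revealing $\Pi=\Sigma_{|\mathbf A}$. Its law is denoted by $\PP_k$.
\end{definition}

The joint law of $\Sigma$ and $W$ is arbitrary, so the weights may reflect taste, popularity or both. The definition does require that the same population underlies all lengths. In the following natural case this is automatic.

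\begin{example}
Suppose that a user reports her $i$th favorite item with odds $\theta\omega_i$, independently over $i$. Here $\omega\in\W$ is unknown and $\theta$ is an activity level independent of $\Sigma$. Since the ranks of every user form a permutation, the number of reported items is independent of $\Sigma$. Given that it equals $k$, the subset has law \eqref{eq:selection} with $W_a=\omega_{\Sigma(a)}$. The choice $\omega_i=e^{-\alpha i/n}$ gives the exponential weights suggested in \cite{SCJ}.
\end{example}

We measure the difficulty of the problem in two ways. For a nonempty set of lengths $\Len\subset\{r,\dots,n\}$, the \textit{identification gap} is
\[
\Gap_n(\Len)=\sup\big\{\|P_B-P'_B\|_1 \;:\; \PP_k=\PP'_k\text{ for all }k\in\Len\big\},
\]
the supremum being over pairs of populations. For $N$ independent observations $\Pi^{(1)},\dots,\Pi^{(N)}$ whose lengths are drawn uniformly from $\{r,\dots,K\}$, the \textit{minimax risk} is
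\[
\Risk_n(K,N)=\inf_{\widehat P_B}\ \sup_{\text{populations}}\ \E\|\widehat P_B-P_B\|_1 .
\]

\subsection{Length profiles}

A uniform subset of size $k$ contains $B$ with probability $u_k=\binom{n-r}{k-r}/\binom nk$. For $r\le k\le n$, set
\[
g_w(k)=\frac{\nu_{w,k}(\{A : B\subset A\})}{u_k},\qquad\text{so that}\qquad g_w(n)=1 .
\]

\begin{definition}[Profiles]
We denote by $\G$ the set of functions $\int g_w\,d\lambda(w)$ on $\{r,\dots,n\}$, where $\lambda$ is a signed measure on $\W$ of total variation at most $1$.
\end{definition}

For $\pi\in\Gamma(B)$, the function
\begin{equation}
\label{eq:profile}
f_\pi(k):=\frac{\PP_k[\pi\subset\Pi]}{u_k}=\E\big[\I\{\pi\subset\Sigma\}\,g_W(k)\big]
\end{equation}
belongs to $\G$. Observations of length $k$ give access to $f_\pi(k)$, whereas the target is $f_\pi(n)=P_B(\pi)$.

\begin{example}
\label{ex:bias}
Let $B=\{a,b\}$. Half of the users prefer $a$, and give it weight $\Lambda$. All other weights in the population equal $1$. Then
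\[
f_{ab}(k)=\frac12\cdot\frac{\Lambda}{1+(\Lambda-1)k/n}\qquad\text{and}\qquad f_{ba}(k)=\frac12 .
\]
The population is evenly split, but short rankings favor $a$ with odds close to $\Lambda$.
\end{example}

\section{Main results}
\label{sec:results}

\subsection{Definitions}

For $0<t<1$, let
\[
E_t=\Big\{z\in\mathbb C : |z|+|z-1|<\tfrac12\big(t+t^{-1}\big)\Big\},\qquad\text{and set}\qquad\rho=\frac{\sqrt\Lambda-1}{\sqrt\Lambda+1}.
\]
These ellipses shrink as $t$ increases, and $E_\rho$ is the one of the introduction. Its left vertex is the pole $-1/(\Lambda-1)$ of Example \ref{ex:bias}. We write $\|F\|_S$ for the supremum of $|F|$ on $S$.

Let $\varphi_t$ be the conformal map from $E_t$ onto the unit disk with $\varphi_t(0)=0$ and $\varphi_t'(0)>0$. It is real and increasing on the real axis. For $y\in[0,1]$, define
\[
b_{t,y}(z)=\frac{\varphi_t(z)-\varphi_t(y)}{1-\varphi_t(y)\varphi_t(z)},\qquad\kappa_t(y)=b_{t,y}(1),\qquad\kappa_t=\kappa_t(0)=\varphi_t(1).
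\]
As $y$ goes from $0$ to $1$, $\kappa_t(y)$ decreases from $\kappa_t<1$ to $0$. The number $\kappa_t$ is continuous in $t$, and we set $\kappa=\kappa_\rho$. Schwarz's formula for the conformal map of an ellipse gives
\[
\kappa=4\rho\prod_{j\ge1}\left(\frac{1+\rho^{4j}}{1+\rho^{4j-2}}\right)^4,
\]
so that $\kappa\approx0.61$ for $\Lambda=2$ and $\kappa\approx0.91$ for $\Lambda=4$. The proofs do not use this expression.

For a segment $I\subset[0,1)$, let $h_t(I)$ be the probability that planar Brownian motion started at $1$ hits $I$ before leaving $E_t$. This harmonic measure is continuous in $t$ and in the endpoints of the nondegenerate segment $I$. We set $h(\beta)=h_\rho([0,\beta])$, which lies in $(0,1)$.

\subsection{Identifiability}

Limits in $n$ may be taken along any subsequence.

\begin{theorem}[Identifiable information]
\label{th:identification}
Let $0<t_-<\rho<t_+<1$. There exist $c,C>0$ such that the following holds.
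\begin{enumerate}
\item For all $r\le K\le n$, $\ \Gap_n(\{r,\dots,K\})\le C\kappa_{t_+}^{K-r}$.
\item For any $m\ge1$, if $\Len_n$ consists of $m$ distinct lengths $k_i$ with $k_i/n\to y_i\in[0,1]$, then
\[
c\prod_{i=1}^m\kappa_{t_-}(y_i)\le\liminf_{n\to\infty}\Gap_n(\Len_n)\le\limsup_{n\to\infty}\Gap_n(\Len_n)\le C\prod_{i=1}^m\kappa_{t_+}(y_i).
\]
\item For any sequence $(\Len_n)$, $\Gap_n(\Len_n)\to0$ if and only if $\ |\Len_n|+\dfrac{n}{n+1-\max\Len_n}\to\infty$.
\end{enumerate}
\end{theorem}

Taking all the $y_i$ equal to $0$ shows that the first bound is sharp:
\[
\sup_n\ \Gap_n(\{r,\dots,K\})=\kappa^{K+o(K)}\qquad\text{as }K\to\infty .
\]
The variety of the lengths thus matters more than their size. If every user ranks exactly half of the catalog, a constant ambiguity remains. If the lengths range from $r$ to $\log n$, it disappears.

\subsection{Estimation}

The upper bounds below are attained by estimators of the form
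\begin{equation}
\label{eq:estimator}
\widehat P_B(\pi)=\frac{K-r+1}{N}\sum_{i=1}^N\frac{\gamma(k_i)}{u_{k_i}}\,\I\{\pi\subset\Pi^{(i)}\},\qquad k_i=|\Pi^{(i)}|,
\end{equation}
with signed coefficients $\gamma(k)$ that are the same for all subsets of size $r$. In the terms of \cite{SCJ}, one averages the wavelet projections $\Psi_B\delta_{\Pi^{(i)}}$ with weights that depend on the lengths.

\begin{theorem}[Short rankings]
\label{th:short}
Let $0<t_-<\rho<t_+<1$. There exist $c,C>0$ such that the following holds for all fixed integers $m\ge0$ and $K\ge r+m$, and all sequences $N=N_n$.
\begin{enumerate}
\item If $N/n^{r+2m}\to\infty$, then $\limsup_n\Risk_n(K,N)\le C\kappa_{t_+}^m$.
\item If $N/n^{r+2m+2}\to0$, or if $K=r+m$, then $\liminf_n\Risk_n(K,N)\ge c\,\kappa_{t_-}^m$.
\end{enumerate}
\end{theorem}

At the exponential scale, each factor $\kappa$ of accuracy therefore costs one more length and $n^2$ times more data. When the rankings cover a fraction of the catalog, the dependence on $n$ vanishes.

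\begin{theorem}[Long rankings]
\label{th:long}
Let $\beta\in(0,1)$ and $\varepsilon>0$. There exist $c,C>0$ such that for all $N\ge2$,
\begin{align*}
\Risk_n(\lfloor\beta n\rfloor,N)&\le CN^{-h(\beta)/2+\varepsilon}\qquad\text{for all }n\ge C\log N,\\
\liminf_{n\to\infty}\ \Risk_n(\lfloor\beta n\rfloor,N)&\ge cN^{-h(\beta)/2-\varepsilon}.
\end{align*}
\end{theorem}

\section{The regularity of length profiles}
\label{sec:regularity}

\subsection{A polynomial decomposition}

\begin{theorem}[Regularity in the length]
\label{th:regularity}
Every $G\in\G$ can be written $G=\sum_{j\ge0}q_j$ on $\{r,\dots,n\}$, where $q_j$ is a real polynomial of degree at most $j$ and, for each $t\in(\rho,1)$,
\[
\max_{k\in\{r,\dots,n\}}|q_j(k)|\le Ct^j .
\]
\end{theorem}

The proof moves the weights into the complex plane. For $w\in\mathbb C^l$ we write $\bar e_k(w)=e_k(w)/\binom lk$, and $w_{-S}$ for $w$ deprived of the coordinates in $S$. Then
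\begin{equation}
\label{eq:g}
g_w(k)=\frac{\bar e_{k-r}(w_{-B})}{\bar e_k(w)}\prod_{a\in B}w_a .
\end{equation}
We use the Grace-Walsh-Szeg\H{o} theorem \cite[Section 3.4]{RS}. It states that if $\Phi$ is a symmetric polynomial of degree at most one in each variable, and all coordinates of $w$ lie in a closed disk $D$, then $\Phi(w)=\Phi(\zeta,\dots,\zeta)$ for some $\zeta\in D$.

\begin{lemma}
\label{lem:disk}
Let $R>1$ and let $D$ be the closed disk with diameter $[1/R,R]$. For $w\in D^n$ and $r\le k\le n$, one has $\bar e_k(w)\ne0$ and $R^{-2r}\le|g_w(k)|\le R^{2r}$.
\end{lemma}

\begin{proof}
The theorem gives $\bar e_k(w)=\zeta^k\neq0$. Let $z=\bar e_k(w)/\bar e_{k-1}(w)$. The polynomial $\bar e_k-z\bar e_{k-1}$ vanishes at $w$, so $\zeta^{k-1}(\zeta-z)=0$ for some $\zeta\in D$, and $z\in D$. This holds for any number of variables. By convexity,
\[
\frac{\bar e_k(w)}{\bar e_{k-1}(w_{-a})}=\frac kn\,w_a+\Big(1-\frac kn\Big)\frac{\bar e_k(w_{-a})}{\bar e_{k-1}(w_{-a})}\in D,
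\]
the last term being absent if $k=n$. Removing the items of $B$ one at a time expresses \eqref{eq:g} as a product of $r$ ratios of two points of $D$.
\end{proof}

In particular, $g_w\ge\Lambda^{-r}$ for $w\in\W$.

\begin{proof}[Proof of Theorem \ref{th:regularity}]
By integration it suffices to treat $G=g_w$. Rescale $w$ into $[\Lambda^{-1/2},\Lambda^{1/2}]^n$ and write $w_a=(1+d_a)/(1-d_a)$ with $|d_a|\le\rho$. Set
\[
w_a(s)=\frac{1+sd_a}{1-sd_a}.
\]
For $|s|\le1/t$ these weights lie in the disk of Lemma \ref{lem:disk} with $R=(t+\rho)/(t-\rho)$. Hence $s\mapsto g_{w(s)}(k)$ is holomorphic and bounded by $R^{2r}$ there. Let $q_j(k)$ be its $j$th Taylor coefficient at $0$. Then $|q_j(k)|\le R^{2r}t^j$, and $g_w(k)=\sum_jq_j(k)$.

It remains to see that $q_j$ is a polynomial of degree at most $j$. Write $w(s)=1+v(s)$ with $v(s)=O(s)$. Expanding the products gives
\[
\bar e_k(w(s))=\sum_{i=0}^n\binom ki\,\bar e_i(v(s)),\qquad\bar e_i(v(s))=O(s^i).
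\]
So the coefficient of $s^j$ in $\bar e_k(w(s))$ is a polynomial in $k$ of degree at most $j$, and the constant term is $1$. The same holds for the other factors in \eqref{eq:g}. Power series with these two properties form a group under multiplication, which concludes the proof.
\end{proof}

\subsection{Holomorphic extensions}

Set $M=n-r$. The Bernstein polynomial of a function $G$ on $\{r,\dots,n\}$ is
\begin{equation}
\label{eq:bernstein}
\mathsf BG(x)=\sum_{i=0}^MG(r+i)\binom Mix^i(1-x)^{M-i}=\sum_{i=0}^M\binom Mi\Delta^iG(r)\,x^i,
\end{equation}
where $\Delta$ is the forward difference. One has $\mathsf BG(1)=G(n)$, while the Taylor coefficients at $0$ up to order $m$ involve only $G(r),\dots,G(r+m)$.

\begin{lemma}
\label{lem:bernstein}
For $t\in(\rho,1)$ and $G\in\G$, $\|\mathsf BG\|_{E_t}\le C$.
\end{lemma}

\begin{proof}
Let $\rho<t'<t$. By \eqref{eq:bernstein}, $\mathsf Bq_j$ has degree at most $j$ and is bounded by $C(t')^j$ on $[0,1]$. Bernstein's inequality states that $\|q\|_{E_t}\le t^{-j}\|q\|_{[0,1]}$ when $\deg q\le j$. Summing over $j$ gives the result.
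\end{proof}

We also need to pass to the limit in $n$. For $G_n\in\G$, we write $G_n\to F$ if $G_n(k_n)\to F(x)$ whenever $k_n/n\to x\in(0,1)$. We place the length $k$ at the point $x_k=(k-r)/M$, and denote by $G_n[k_1,\dots,k_l]$ the divided difference with nodes $x_{k_1},\dots,x_{k_l}$.

\begin{lemma}
\label{lem:limits}
Every sequence $G_n\in\G$ has a convergent subsequence. If $G_n\to F$, then $F$ extends holomorphically to $E_\rho$, with $\|F\|_{E_t}\le C$ for $t\in(\rho,1)$. In addition, for distinct lengths with $k_i/n\to y_i\in[0,1]$,
\[
G_n[k_1,\dots,k_l]\to F[y_1,\dots,y_l],
\]
where repeated nodes stand for derivatives as usual. In particular, $G_n(n)\to F(1)$.
\end{lemma}

\begin{proof}
Let $q$ have degree $j\le\sqrt M/2$. Markov's inequality $\|q'\|_{[0,1]}\le2j^2\|q\|_{[0,1]}$ gives $\|q\|_{[0,1]}\le\frac43\max_k|q(x_k)|$. As in Lemma \ref{lem:bernstein}, the polynomials
\[
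F_n(x)=\sum_{j\le\sqrt M/2}q_j(r+Mx)
\]
built from $G_n$ are therefore bounded by $C$ on each $E_t$, $t>\rho$. They satisfy $|F_n(x_k)-G_n(k)|\le Ce^{-c\sqrt n}$. By Montel's theorem a subsequence converges locally uniformly on $E_\rho$. If $G_n\to F$, all limit points agree with $F$ on $(0,1)$, so the whole sequence converges.

The divided differences of $F_n$ then converge, by their contour integral formula. They differ from those of $G_n$ by $O(n^le^{-c\sqrt n})$.
\end{proof}

\section{The construction of the estimators}
\label{sec:upper}

\begin{proof}[Proof of the upper bounds in Theorem \ref{th:identification}]
Let $t=t_+$. Consider two populations with the same laws $\PP_k$ at the given lengths, and $\pi\in\Gamma(B)$. The function $G=(f_\pi-f'_\pi)/2$ lies in $\G$, vanishes at these lengths, and satisfies $2G(n)=P_B(\pi)-P'_B(\pi)$.

In part 1, $\mathsf BG$ vanishes at $0$ to order $K-r+1$. By Lemma \ref{lem:bernstein} and Schwarz's lemma, $|G(n)|=|\mathsf BG(1)|\le C\kappa_t^{K-r+1}$.

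In part 2, any limit point $F$ of such functions vanishes at $y_1,\dots,y_m$ with multiplicity, by Lemma \ref{lem:limits}. Dividing $F$ by $\prod_ib_{t,y_i}$ does not change its supremum on $E_t$. Hence $|F(1)|\le C\prod_i\kappa_t(y_i)$. In both parts it remains to sum over $\pi$.
\end{proof}

By \eqref{eq:profile} and the bound $f_\pi\le\Lambda^r$, the estimator \eqref{eq:estimator} satisfies
\begin{equation}
\label{eq:moments}
\E\widehat P_B(\pi)=\sum_{k=r}^K\gamma(k)f_\pi(k),\qquad\operatorname{Var}\widehat P_B(\pi)\le\frac{\Lambda^rK}{N}\sum_{k=r}^K\frac{\gamma(k)^2}{u_k}.
\end{equation}

\begin{proof}[Proof of part 1 of Theorem \ref{th:short}]
Let $t=t_+$ and expand $\mathsf Bf_\pi=\sum_{l\ge0}a_l\varphi_t^l$ on $E_t$. Lemma \ref{lem:bernstein} gives $|a_l|\le C$, so
\[
\Big|P_B(\pi)-\sum_{l\le m}a_l\kappa_t^l\Big|\le C\kappa_t^m .
\]
The sum is a linear combination of the Taylor coefficients of $\mathsf Bf_\pi$ of order at most $m$, with coefficients that depend on $m$ and $t$ only. By \eqref{eq:bernstein} it equals $\sum_{k=r}^{r+m}\gamma(k)f_\pi(k)$, with $\gamma(k)=O(n^m)$ as $n\to\infty$. We use these coefficients in \eqref{eq:estimator}. Since $1/u_k\le n^r$, the variance is $O(n^{r+2m}/N)$, which tends to $0$.
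\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{th:long}]
Choose $t>\rho$ and $I=[\alpha,\beta']\subset(0,\beta)$ such that $h:=h_t(I)\ge h(\beta)-\varepsilon$. Let $\delta=N^{-1/2}$ and let $F$ be a real polynomial. The two-constants theorem \cite{Ransford} and the arithmetic-geometric mean inequality give
\[
|F(1)|\le\|F\|_{E_t}^{1-h}\|F\|_I^h\le\delta^h\|F\|_{E_t}+\delta^{h-1}\|F\|_I .
\]
The Chebyshev truncation $q$ of $F$ at degree $j$ is within $Ct^j\|F\|_{E_t}$ of $F$ on $[0,1]$. It satisfies Nikolskii's inequality $\|q\|_I\le C(j+1)\|q\|_{L^2(I)}$. With $j=\lceil\log\delta/\log t\rceil$ we obtain
\[
|F(1)|\le C\log N\,\big(\delta^h\|F\|_{E_t}+\delta^{h-1}\|F\|_{L^2(I)}\big).
\]
By the Hahn-Banach theorem, a linear form dominated by the sum of two seminorms is the sum of two forms dominated by each. So there exists $\psi\in L^2(I)$ such that, for all $F$,
\[
\Big|F(1)-\int_I\psi F\Big|\le C\delta^h\log N\,\|F\|_{E_t},\qquad\|\psi\|_{L^2(I)}\le C\delta^{h-1}\log N .
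\]
Define
\[
\gamma(r+i)=\int_I\psi(x)\binom Mix^i(1-x)^{M-i}dx\qquad\text{if }\ \alpha n/2\le r+i\le\beta n,
\]
and $\gamma(r+i)=0$ otherwise. By Hoeffding's inequality, $\sum_k\gamma(k)f_\pi(k)$ differs from $\int_I\psi\,\mathsf Bf_\pi$ by at most $Ce^{-cn}\|\psi\|_{L^2(I)}$. For $n\ge C\log N$, Lemma \ref{lem:bernstein} thus bounds the bias by $C\delta^h\log N$.

The functions $\binom Mix^i(1-x)^{M-i}$ sum to $1$, and each has integral $1/(M+1)$ on $[0,1]$. By Cauchy-Schwarz, $\sum_k\gamma(k)^2\le\|\psi\|_{L^2(I)}^2/(M+1)$. As $u_k\ge c$ on the support of $\gamma$, the standard deviation in \eqref{eq:moments} is at most $C\delta\|\psi\|_{L^2(I)}$. The risk is therefore at most $CN^{-h/2}\log N$.
\end{proof}

\section{Connection with Plackett's distribution and lower bounds}
\label{sec:lower}

An observation contains more than its length and the order of $B$. We first use the MRA to show that, in the worst case, the rest is useless. We then show that profiles have no more regularity than Section \ref{sec:regularity} provides.

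\subsection{From a profile to two populations}

\begin{lemma}
\label{lem:two}
Let $G\in\G$.
\begin{enumerate}
\item If $G$ vanishes on $\Len$, then $\Gap_n(\Len)\ge|G(n)|$.
\item If $4\Lambda^rNu_kG(k)^2\le1$ for all $r\le k\le K$, then $\Risk_n(K,N)\ge|G(n)|/4$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $H_B$ be the space of functions on $\Gamma(B)$ whose marginals on all proper subsets of $B$ vanish, the total sum included. Its dimension is the number of derangements of $r$ items \cite[Section 5.1]{SCJ}. It thus contains a function $X$ with $\|X\|_1=1$.

Write $G=\int g_w\,d\lambda$, take a probability measure $\bar\lambda\ge|\lambda|$, and set $\bar G=\int g_w\,d\bar\lambda$. Then $\bar G\ge\max(|G|,\Lambda^{-r})$. Draw $(w,\pi)$ from one of the two probability measures
\[
\bar\lambda\otimes|X|\ \pm\ \tfrac12\,\lambda\otimes X .
\]
Let $\Sigma$ be $\pi$ followed by the other items in increasing order. Let $W$ be $w$ with its coordinates outside $B$ permuted uniformly at random. The two populations so defined satisfy $P_B^+-P_B^-=G(n)X$.

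On a subset $A\not\supset B$, the observation depends on $\pi$ only through $\pi_{|A\cap B}$. Since $X\in H_B$, it has the same probability in both populations. For $A\supset B$ of size $k$, by symmetry, the observation determined by $(A,\pi)$ has probability
\[
\binom nk^{-1}\Big(\bar G(k)|X(\pi)|\pm\tfrac12G(k)X(\pi)\Big).
\]
It follows that $\chi^2(\PP_k^+\|\PP_k^-)\le2\Lambda^ru_kG(k)^2$, which proves part 1. In part 2, the $\chi^2$ divergence between the two datasets is at most $e^{1/2}-1<1$. Their total variation distance is then at most $1/2$, and Le Cam's two-point inequality concludes the proof.
\end{proof}

\subsection{Every holomorphic function is a limit of profiles}

We call a holomorphic function real if it is real on the real axis.

\begin{proposition}[Converse of the regularity theorem]
\label{prop:converse}
Let $0<t<\rho$. There exists $c_0>0$ such that, for every real holomorphic $F$ on $E_t$ with $\|F\|_{E_t}\le1$, there are $G_n\in\G$ with $G_n\to c_0F$.
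\end{proposition}

Two values of the weights will suffice. They lead to Plackett's distribution function \cite{Plackett}, the smaller root $\mathsf C=\mathsf C(x,y)$ of
\begin{equation}
\label{eq:plackett}
\mathsf C\,(1-x-y+\mathsf C)=\Lambda(x-\mathsf C)(y-\mathsf C),\qquad x,y\in[0,1].
\end{equation}

\begin{lemma}
\label{lem:twolevel}
For $y\in(0,1]$ there are $G_{n,y}\in\G$, depending on $y$ only through $\lceil yn\rceil$, such that $G_{n,y}\to\mathsf C(x,y)/(xy)$.
\end{lemma}

\begin{proof}
Fix $a\in B$ and let $l=\lceil yn\rceil$. Give weight $\Lambda$ to $a$ and to $l-1$ other items chosen uniformly, and weight $1$ to the rest. Let $G_{n,y}$ be the average of $g_w$. Given $a\in\mathbf A$, the other selected items form a uniform subset. If $Z$ is the number of selected items of weight $\Lambda$, then
\[
G_{n,y}(k)=\frac nk\,\PP[a\in\mathbf A]=\frac{n\,\E Z}{kl}.
\]
For $y=1$ this equals $1$, and $\mathsf C(x,1)=x$. Let $y<1$ and $k/n\to x\in(0,1)$. The ratio
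\[
\frac{\PP[Z=i+1]}{\PP[Z=i]}=\Lambda\,\frac{(l-i)(k-i)}{(i+1)(n-l-k+i+1)}
\]
decreases in $i$. By \eqref{eq:plackett}, for each $\varepsilon>0$ it is eventually above a constant greater than $1$ for $i\le(\mathsf C-\varepsilon)n$, and below a constant smaller than $1$ for $i\ge(\mathsf C+\varepsilon)n$. Hence $Z/n\to\mathsf C$ in probability.
\end{proof}

The kernel $\mathsf C$ can be inverted explicitly. Let $\mathsf P_j$ be the Legendre polynomials and $\ell_j(x)=\mathsf P_j(2x-1)$.

\begin{lemma}
\label{lem:legendre}
For each $j\ge0$ there is a number $\theta_j$ such that
\[
x-\int_0^1\mathsf C(x,y)\,\ell_j'(y)\,dy=\theta_j\int_0^x\ell_j .
\]
For every $t<\rho$, $\theta_j\ge c\,t^j$.
\end{lemma}

\begin{proof}
The case $j=0$ is trivial, so let $j\ge1$. Set $X=2x-1$, $Y=2y-1$ and $\xi=\frac{\Lambda+1}{\Lambda-1}=\frac12(\rho+\rho^{-1})$. Solving \eqref{eq:plackett} gives
\[
4\mathsf C=\xi+1+X+Y-S,\qquad S=\sqrt{(Y-\xi X)^2+(\xi^2-1)(1-X^2)} .
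\]
Here $S$ is the distance between the point $Y$ on the focal segment of a prolate spheroid and a point of its surface. The classical formula for the potential of a line source \cite{Havelock} states that
\[
\int_{-1}^1\frac{\mathsf P_j(Y)}{S}\,dY=2\,\mathsf Q_j(\xi)\,\mathsf P_j(X)\qquad(j\geq0),
\]
where $\mathsf Q_j$ is the Legendre function of the second kind. We combine it with $\partial_YS=(Y-\xi X)/S$ and the recurrences
\begin{gather*}
(2j+1)z\,\mathsf P_j(z)=(j+1)\mathsf P_{j+1}(z)+j\,\mathsf P_{j-1}(z),\\
(\xi^2-1)\mathsf Q_j'=(j+1)(\mathsf Q_{j+1}-\xi\mathsf Q_j)=j(\xi\mathsf Q_j-\mathsf Q_{j-1}).
\end{gather*}
With $\theta_j=-(\xi^2-1)\mathsf Q_j'(\xi)$, they yield
\[
\int_{-1}^1\partial_YS\ \mathsf P_j(Y)\,dY=-2\theta_j\,\frac{\mathsf P_{j+1}(X)-\mathsf P_{j-1}(X)}{2j+1}=-4\theta_j\int_0^x\ell_j .
\]
Since $\int_{-1}^1\mathsf P_j=0$, this reads $\int_0^1\partial_y\mathsf C\ \ell_j(y)\,dy=\theta_j\int_0^x\ell_j$. An integration by parts gives the identity, as $\mathsf C(x,0)=0$ and $\mathsf C(x,1)=x$.

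Finally, differentiating Heine's integral $\mathsf Q_j(\xi)=\int_0^\infty(\xi+\sqrt{\xi^2-1}\cosh v)^{-j-1}dv$ shows that
\[
-\mathsf Q_j'(\xi)\ge\int_0^\infty\big(\xi+\sqrt{\xi^2-1}\cosh v\big)^{-j-2}dv .
\]
Since $\xi+\sqrt{\xi^2-1}=1/\rho$, the integrand exceeds $t^{j+2}$ on a fixed neighborhood of $0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:converse}]
Let $t<t'<t''<\rho$. The function $(xF)'$ is bounded by $C$ on $E_{t'}$, so it is within $C(t')^j$ on $[0,1]$ of a polynomial of degree less than $j$. Its Legendre expansion $\sum_ja_j\ell_j$ thus has $|a_j|\le C(2j+1)(t')^j$. By Lemma \ref{lem:legendre}, for $x\in(0,1)$,
\[
F(x)=\sum_j\frac{a_j}{x}\int_0^x\ell_j=\sum_j\frac{a_j}{\theta_j}\Big(1-\int_0^1\frac{\mathsf C(x,y)}{xy}\,y\,\ell_j'(y)\,dy\Big).
\]
One has $\int_0^1|\ell_j'|\le2j$, $\theta_j\ge c(t'')^j$, and $\mathsf C(x,y)/(xy)=1$ at $y=1$. Hence
\[
F(x)=\int_{(0,1]}\frac{\mathsf C(x,y)}{xy}\,d\mu(y)
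\]
for a signed measure $\mu$ whose total variation is at most a constant $1/c_0$. Take $G_n=c_0\int G_{n,y}\,d\mu(y)$, and conclude by Lemma \ref{lem:twolevel} and dominated convergence.
\end{proof}

To bound the gap, the profile must vanish exactly at finite $n$.

\begin{lemma}
\label{lem:zeros}
Let $0<t<\rho$, and let $k_1,\dots,k_m$ be distinct lengths with $k_i/n\to y_i\in[0,1]$. For large $n$ there are $G_n\in\G$ that vanish at these lengths and satisfy $G_n\to\frac{c_0}2\prod_ib_{t,y_i}$.
\end{lemma}

\begin{proof}
Proposition \ref{prop:converse} provides $G_n^*\to c_0\prod_ib_{t,y_i}$. It also provides, for $0\le j<m$, profiles $G_n^{(j)}$ that converge to a positive multiple of $x^j$. Consider the linear map
\[
T_nG=\big(G[k_1],\,G[k_1,k_2],\,\dots,\,G[k_1,\dots,k_m]\big).
\]
By Lemma \ref{lem:limits}, $T_nG_n^*\to0$, and the matrix with columns $T_nG_n^{(j)}$ converges to a triangular matrix with nonzero diagonal. So $T_nG_n^*=\sum_j\eta_{n,j}T_nG_n^{(j)}$ with $\eta_{n,j}\to0$. Take $G_n=\frac12\big(G_n^*-\sum_j\eta_{n,j}G_n^{(j)}\big)$.
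\end{proof}

\subsection{Proofs of the lower bounds}

\begin{proof}[End of the proof of Theorem \ref{th:identification}]
The lower bound in part 2 follows from Lemmas \ref{lem:zeros} and \ref{lem:two}, since $G_n(n)\to\frac{c_0}2\prod_i\kappa_{t_-}(y_i)$.

Suppose that the condition of part 3 fails. Along a subsequence, $\Len_n$ then has a fixed size and its elements satisfy $k_i/n\to y_i<1$. By part 2 the gap does not tend to $0$.

Suppose that the condition holds. Every subsequence has a further one along which $\max\Len_n/n\to1$ or $|\Len_n|\to\infty$. Discarding lengths can only increase the gap. In the first case we keep the largest length, and use $\kappa_{t_+}(1)=0$. In the second case we keep $m$ lengths, and part 2 bounds every limit point of the gap by $C\kappa_{t_+}^m$. As $m$ is arbitrary, the gap tends to $0$.
\end{proof}

\begin{proof}[Proof of part 2 of Theorem \ref{th:short}]
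Apply Lemma \ref{lem:zeros} to the lengths $r,\dots,r+m$. Then $G_n(n)\to\frac{c_0}2\kappa_{t_-}^{m+1}$. For $r+m<k\le K$, Newton's formula and Lemma \ref{lem:limits} give
\[
G_n(k)=G_n[r,\dots,r+m,k]\prod_{i=r}^{r+m}(x_k-x_i)=O(n^{-m-1}).
\]
Since $u_k=O(n^{-r})$, part 2 of Lemma \ref{lem:two} applies for large $n$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{th:long}]
We may assume that $\varepsilon<1$ and, the risk being nonincreasing in $N$, that $N$ is large. Choose $t<\rho$ with $h:=h_t([0,\beta])\le h(\beta)+\varepsilon/2$.

The harmonic measure of $[0,\beta]$ in $E_t$ is a continuous superharmonic function. It equals $1$ on the segment, is harmonic elsewhere, and vanishes on $\partial E_t$. By the Riesz decomposition \cite{Ransford}, it is a Green potential
\[
z\mapsto-s\int\log|b_{t,y}(z)|\,d\mu(y),
\]
with $s>0$ and $\mu$ a probability measure on $[0,\beta]$. Let $F_m$ be a product of $m$ factors $b_{t,y}$, $y\in[0,\beta]$, whose zeros have empirical measures converging weakly to $\mu$. Then
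\[
-\frac sm\log F_m(1)\to h\qquad\text{and}\qquad\liminf_{m\to\infty}\Big(-\frac sm\log\|F_m\|_{[0,\beta]}\Big)\ge1 .
\]
For the second statement, truncate the kernel $-\log|b_{t,y}(z)|$ at a high level. It becomes continuous on $[0,\beta]^2$, so the truncated potentials converge uniformly as $m\to\infty$. Their limits increase to $1$ with the level, uniformly by Dini's theorem.

With $m=\lceil(1+\varepsilon/2)\,s\log N/2\rceil$ and $N$ large, we get
\[
\|F_m\|_{[0,\beta]}\le N^{-1/2}\qquad\text{and}\qquad F_m(1)\ge N^{-h(\beta)/2-\varepsilon}.
\]
Let $c_1=\min(c_0,\Lambda^{-r/2}/3)$. Proposition \ref{prop:converse} provides $G_n\in\G$ with $G_n\to c_1F_m$. By Lemma \ref{lem:limits}, $G_n(n)\to c_1F_m(1)$ and $\limsup_n\max_{k\le\beta n}|G_n(k)|\le c_1N^{-1/2}$. Lemma \ref{lem:two} concludes the proof.
\end{proof}

\section{Discussion and future directions}
\label{sec:discussion}

\subsection{Other selection processes}

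\textbf{Selection within a slate.} Suppose that each user is shown a slate $S\supset B$, independently of $(\Sigma,W)$, and ranks a self-selected part of it. The estimators apply with $n=|S|$. If the lengths range up to a fixed fraction of the slate, the relevant bound is the polynomial one of Theorem \ref{th:long}, however large the catalog.

\medskip\noindent
\textbf{Users who seek diversity.} Interactions between items can be allowed. Let each user have a positive definite matrix $L$ of condition number at most $\Lambda$, and select $A$ with probability proportional to $\det L_A$. Write $L=V\operatorname{diag}(w)V^\top$ with $V$ orthogonal. The selection amounts to drawing $J\sim\nu_{w,k}$, and then the determinantal process whose kernel projects on the columns of $V$ indexed by $J$ \cite{KT}. By the Cauchy-Binet formula,
\[
\PP[B\subset\mathbf A]=\sum_{|B'|=r}\det(V_{B,B'})^2\ \PP[B'\subset J],\qquad\sum_{|B'|=r}\det(V_{B,B'})^2=1 .
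\]
So $f_\pi$ still lies in $\G$. Since diagonal matrices give back \eqref{eq:selection}, Theorems \ref{th:identification}, \ref{th:short} and \ref{th:long} hold unchanged for this larger class.

\medskip\noindent
\textbf{Sequential selection.} In the other classical form of sampling without replacement, items are picked one at a time, with probability proportional to their weight among those that remain. Identification persists. The proof is given in the Appendix.

\begin{theorem}[Sequential selection]
\label{th:sequential}
Under sequential selection, two populations with the same laws $\PP_k$ for $r\le k\le K$ satisfy $\|P_B-P'_B\|_1\le CK^{-c}$, for every $n\ge K$.
\end{theorem}

\subsection{Limits of the results}

Some assumption on the length is unavoidable: if it could depend on the user, those who never rank $r$ items would be invisible. We have not studied small departures from independence, to which the extrapolation from very short rankings is bound to be sensitive.

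The lower bounds are asymptotic in $n$ and concern the full class of populations. Faster rates may hold when the weights are a common function of the rank. The estimators need an upper bound on $\Lambda$, and we do not know whether the polynomial rate of Theorem \ref{th:sequential} is optimal.

\section{Conclusion}

The independence between the ranked items and the preferences of the user can be replaced by the independence of their number, for the selection processes considered here. No assumption on the ranking model is then needed, and no knowledge of the weights beyond a bound on their ratio. Under \eqref{eq:selection}, recovering a marginal is a problem of analytic continuation on an explicit ellipse, and this determines both what can be identified and the exponent of the sample size it requires.

\appendix
\section{Proof of Theorem \ref{th:sequential}}

Fix $w\in[1,\Lambda]^n$. Let $z^{(k)}\in\{0,1\}^n$ indicate the items that remain after $k$ picks, and let $\phi(z)=\prod_{a\in B}(1-z_a)$. The probability that $B$ is contained in the first $k$ picks is $v(k)=\E\phi(z^{(k)})$.

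\begin{lemma}
\label{lem:differences}
For $1\le j\le l:=n-k$, $|\Delta^jv(k)|\le(Cj/l)^j$.
\end{lemma}

\begin{proof}
The trivial bound $2^j$ suffices unless $l\ge4r$ and $d:=l/(4\Lambda j)\ge1$, which we assume. By the Markov property, $\Delta^jv(k)=\E[T^j\phi(z^{(k)})]$, where
\[
Tg(z)=\sum_a\frac{w_az_a}{\langle w,z\rangle}\big(g(z-\mathbf e_a)-g(z)\big)
\]
and $\mathbf e_a$ is the $a$th unit vector. Fix the value of $z^{(k)}$. Let $U_R$ be the set of $z$ with coordinates in $\{0,1\}$ on $B$, complex outside $B$, and with $\sum_{a\notin B}|z_a-z_a^{(k)}|\le R$. For $R\le jd$, on $U_R$,
\[
|\langle w,z\rangle|\ge l-r-\Lambda R\ge l/2\qquad\text{and}\qquad\sum_{a\notin B}w_a|z_a|\le2\Lambda l .
\]
Let $g$ be holomorphic in the complex coordinates near $U_{R+d}$. For $z\in U_R$ and $a\notin B$, Schwarz's lemma gives $|g(z-\mathbf e_a)-g(z)|\le2\|g\|_{U_{R+d}}/d$. The terms with $a\in B$ have coefficients of modulus at most $2\Lambda/l$, and vanish when $z_a=0$. Hence
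\[
\|Tg\|_{U_R}\le\Big(\frac{8\Lambda}d+\frac{4r\Lambda}l\Big)\|g\|_{U_{R+d}}\le\frac{Cj}l\,\|g\|_{U_{R+d}} .
\]
Iterating $j$ times from $|\phi|\le1$ concludes the proof.
\end{proof}

Let $V(x)=\sum_kv(k)\binom nkx^k(1-x)^{n-k}$. Lemma \ref{lem:differences} gives $|\Delta^jv(k)|\le C_1^j/\binom{n-k}j$ for some constant $C_1$. Since $\binom nj\binom{n-j}k=\binom nk\binom{n-k}j$, one has for $x\in[0,1)$
\[
\frac{|V^{(j)}(x)|}{j!}\le\binom nj\sum_{k=0}^{n-j}|\Delta^jv(k)|\binom{n-j}kx^k(1-x)^{n-j-k}\le\Big(\frac{C_1}{1-x}\Big)^j .
\]
So $|V|\le2$ on the union $\Omega$ of the open disks with center $x\in[0,1)$ and radius $(1-x)/(2C_1)$. This is a convex domain, independent of $n$ and $w$.

Next we control $V$ near $1$. A given item survives $k<n$ picks with probability at most
\[
\prod_{l=n-k+1}^n\Big(1-\frac1{\Lambda l}\Big)\le\Big(\frac{n-k+1}{n+1}\Big)^{1/\Lambda}\le2\Big(1-\frac kn\Big)^{1/\Lambda},
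\]
and never survives $n$ picks. A union bound and Jensen's inequality give $0\le1-V(x)\le2r(1-x)^{1/\Lambda}$.

For a population and $\pi\in\Gamma(B)$, consider $\E[\I\{\pi\subset\Sigma\}V_W]$, where $V_W$ is $V$ for the weights $W$. Its Taylor coefficients at $0$ up to order $K$ are determined by $\PP_r,\dots,\PP_K$. Let $F$ be the difference of these functions for the two populations. It is bounded by $4$ on $\Omega$ and vanishes at $0$ to order $K+1$. Let $\varphi$ map $\Omega$ conformally onto the unit disk, with $\varphi(0)=0$. By Schwarz's lemma,
\[
|P_B(\pi)-P'_B(\pi)|\le4|\varphi(x)|^K+4r(1-x)^{1/\Lambda}\qquad\text{for all }x\in[0,1).
\]
The Schwarz-Pick lemma on each of the disks gives $|\varphi'(x)|/(1-|\varphi(x)|^2)\le2C_1/(1-x)$. Integrating from $0$ yields $1-|\varphi(x)|\ge(1-x)^{4C_1}$. The choice $1-x=K^{-1/(8C_1)}$ bounds the right-hand side above by $4e^{-\sqrt K}+4rK^{-1/(8C_1\Lambda)}$. Summing over $\pi$ proves the theorem. \qed

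\end{document}
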